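# A Gap Theorem for the Cartography of Doubly-Weighted Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Markov decision processes with a reachability objective, a percentile constraint on one weight and an expectation constraint on another. Bouyer, González, Markey and Randour approach the best failure probability through optimization problems of growing horizon $N$. We determine how fast their upper sequence converges, with no assumption on the signs of the weights. The error is always $O(\log N/\sqrt N)$. For all values of the expectation threshold but at most one, it is either $\Omega(1/\sqrt N)$ or $O(e^{-c\sqrt N})$. All three bounds are attained. At the exceptional value the error can be $\Theta(N^{-\theta})$, for every rational $\theta>1$ and for some transcendental $\theta$. The same results hold for strategies that must surely reach the target within $N$ steps, provided the expected second weight of surely reaching strategies is bounded below.

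## 1 Introduction

**Multi-constrained problems and their cartography.** Strategies for Markov decision processes (MDPs) are often required to combine worst-case guarantees, percentile constraints and bounds on expectations [9, 15]. Motivated by electric-vehicle charging, Bouyer, González, Markey and Randour [5] ask for all three. The target must be reached surely, a first weight must total at least $\nu_1$ with probability at least $1-\varepsilon$, and the expected total of a second weight must be below $\nu_2$. They call the set of feasible $\varepsilon$ the *cartography* of the problem, and explore it by unfolding the MDP to depth $N$.

How large must $N$ be for a given precision? The question concerns the solutions as well as the method. By König's lemma, a strategy that reaches the target surely does so within a fixed number of steps. So we are also asking how long a deadline a nearly optimal solution needs. In [5] the error is shown to be $O(1/N)$ when every cycle has positive second weight. We know of no earlier bound for arbitrary weights, and of no description of the possible rates.

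**Waiting times in systems with a counter.** Without nondeterminism, a gap is known. The runtime of a probabilistic pushdown automaton, conditioned on termination, has a tail that is either exponentially small or $\Omega(1/\sqrt N)$ [7].

For MDPs with one integer weight, the classification of end components and the qualitative problems are treated in [4]. Optimal values are approximated in [6, 12] by truncating the counter, and exact threshold problems are Positivity-hard [13]. The growth of termination time with the *initial counter value* is studied in [1, 2, 8].

Here the initial configuration is fixed and the precision varies. The optimal strategy changes with $N$ and may need memory and randomization. Moreover, the expectation constraint lets one branch of a play pay for another.

**Our contributions.** We prove that the upper sequence of [5] converges with error $O(\log N/\sqrt N)$ in every doubly-weighted MDP. For all $\nu_2$ but at most one, the error is either $\Omega(1/\sqrt N)$ or $O(e^{-c\sqrt N})$. Under either of the two cycle hypotheses of [5], it is exponentially small for all $\nu_2$ but at most one.

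Two phenomena arise that the result of [7] excludes for uncontrolled systems. The error can be $e^{-\Theta(\sqrt N)}$ on a whole interval of thresholds. At the exceptional threshold it can follow a power law, with exponents dense in $(1,\infty)$.

When the expected second weight of surely reaching strategies is bounded below, we deduce a gap for deadlines. For all $\nu_2$ but at most one, precision $\delta$ needs either $O(\log^2(1/\delta))$ steps, or $\delta^{-2}$ steps up to logarithmic factors. All constants depend on the instance, and we do not give a procedure deciding which case holds.

## 2 Preliminary definitions

### 2.1 Definition of the model

A *2w-MDP* has a finite set of states, an initial state $s_{\rm init}$ and an absorbing state $\mathsf{goal}$. It has finitely many edges, each leading from a state to a distribution over states, and rational weights $w_1,w_2$ on pairs of states. Strategies may use memory and randomization. As usual, private random choices and mixtures of strategies add no power.

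The *truncated sum* $\mathrm{TS}_i$ is the $w_i$-weight accumulated until $\mathsf{goal}$ is first reached, and is $+\infty$ if it never is. A constraint $\mathbb E(\mathrm{TS}_2)<\nu_2$ includes the requirement that the expectation be defined. Hypotheses on cycles ignore the loop on $\mathsf{goal}$.

### 2.2 Budget processes

The proofs use the following normal form.

**Definition.** A *budget process* has $n$ states, one of which is $\mathsf{goal}$. Every other state has finitely many actions. An action $a$ has a *cost* $r(a)\ge0$ and a finite distribution of outcomes $(s',w)$, where $s'$ is a state and $w\in\mathbb Z$. It is *free* if $r(a)=0$. From every state, some path of free actions must lead to $\mathsf{goal}$.

A *configuration* $z=(s,x)$ has a *level* $x\in\mathbb Z$ and a *depth* $x^-=\max(0,-x)$. The outcome $(s',w)$ leads to $(s',x+w)$. We write $\mathbb E_a$ for expectation over the outcome of $a$, and $W\ge1$ for a bound on $|w|$.

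A play ends at $\mathsf{goal}$, and is then *won* if the level is nonnegative. The strategy may also *quit* at any time, and then loses. We write $Z_t=(s_t,X_t)$ for the configuration at time $t$, and $K_t$ for the cost paid so far. Stopping times may depend on the decision about to be taken.

An *$N$-strategy* plays at most $N$ actions, and a strategy is *bounded* if it is an $N$-strategy for some $N$. Its winning probability is $\mathrm{win}(\sigma)$ and its expected cost is $\mathrm{cost}(\sigma)$. Put
$$p_N(z,B)=\max\{\mathrm{win}(\sigma):\sigma\text{ an $N$-strategy from }z,\ \mathrm{cost}(\sigma)\le B\},$$
$$p(z,B)=\lim_N p_N(z,B),\qquad V(z)=p(z,\infty).$$
These functions are nondecreasing in the level. The first two are concave and nondecreasing in the *budget* $B$. The *regret* of $\sigma$ is $\mathrm{reg}(\sigma)=V(z)-\mathrm{win}(\sigma)$.

The letters $C,c$ denote positive constants that may change from line to line. They may depend on the process, the initial configuration $z_0$ and the budget. Estimates in $N$ are meant for large $N$.

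A *simple rule* is a pure memoryless strategy that ignores the level and stops almost surely. There are finitely many, and their durations have exponential tails. We use the following standard fact, which comes from decomposing an occupation measure into vertices and rays [3, 10, 14].

> **(S)** In a finite MDP with nonnegative costs where stopping is allowed everywhere, every strategy of finite expected duration is matched by a mixture of simple rules, with the same law of the final state and no larger expected cost.

### 2.3 Components

A *component* is a set of states other than $\mathsf{goal}$, with one action chosen in each, that is closed and strongly connected. Means over a component refer to its stationary distribution. Adapting the terminology of [4], a component is

- *pumping* if its mean weight is positive;
- *gambling* if its mean weight is zero and some cycle has nonzero weight;
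- *zero* if all its cycles have weight zero, that is, $w=\pi(s')-\pi(s)$ on its outcomes for some integer-valued $\pi$.

All other components have negative mean weight. A component is *free* if all its actions are. The *price* of a pumping component is its mean cost divided by its mean weight.

Let $D$ be the set of states on pumping or gambling components. Let $F\subseteq D$ be the set of states on free pumping or free gambling components. The process is *tame* if every state of $F$ lies on a free pumping component.

## 3 The problem

Problem $\mathrm{Pb}(\varepsilon)$ of [5] asks for a strategy whose outcomes all reach $\mathsf{goal}$, with $\mathbb P(\mathrm{TS}_1\ge\nu_1)\ge1-\varepsilon$ and $\mathbb E(\mathrm{TS}_2)<\nu_2$. Let $\phi_N^+$ be the event that $\mathsf{goal}$ is reached within $N$ steps with $\mathrm{TS}_1\ge\nu_1$. The upper sequence of [5] is
$$\overline{\mathrm{val}}_N=\inf\{1-\mathbb P_\sigma(\phi_N^+):\ \mathbb E_\sigma(\mathrm{TS}_2)<\nu_2\},$$
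and its limit is written $\overline\gamma$.

Let $\gamma_N$ be the same infimum over strategies whose outcomes all reach $\mathsf{goal}$ within $N$ steps. By König's lemma, $\gamma=\lim\gamma_N$ is the infimum of the $\varepsilon$ for which $\mathrm{Pb}(\varepsilon)$ has a solution. We study two errors.

- **(A)** $\mathrm{err}_N=\overline{\mathrm{val}}_N-\overline\gamma$. Here $\nu_2$ ranges over the thresholds that some strategy meets.
- **(B)** $\mathrm{err}_N=\gamma_N-\gamma$. Here $\nu_2$ ranges over the thresholds for which $\mathrm{Pb}(1)$ has a solution. We assume that $\mathbb E(\mathrm{TS}_2)$ is bounded below over the strategies that surely reach $\mathsf{goal}$.

A threshold $\nu_2$ is *binding* if some larger threshold gives a strictly smaller limit.

**Theorem 1.** *Fix a 2w-MDP and $\nu_1$. In each of the settings (A) and (B):*

1. *For every $\nu_2$, $\mathrm{err}_N=O(\log N/\sqrt N)$.*
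2. *For all $\nu_2$ but at most one, either $\mathrm{err}_N=\Omega(1/\sqrt N)$ or $\mathrm{err}_N=O(e^{-c\sqrt N})$.*
3. *For every binding $\nu_2$, either $\mathrm{err}_N=\Omega(1/\sqrt N)$ or $\mathrm{err}_N=O(e^{-cN})$.*
4. *Suppose all cycles have positive $w_1$-weight, or all have positive $w_2$-weight. Then $\mathrm{err}_N=O(1/N)$ for every $\nu_2$, and $\mathrm{err}_N=O(e^{-cN})$ for all $\nu_2$ but at most one.*

**Theorem 2.** *Each of the following occurs, in both settings, for a 2w-MDP with rational probabilities:*

1. *$\mathrm{err}_N=\Theta(1/\sqrt N)$ for all $\nu_2>0$;*
2. *$\mathrm{err}_N=\Theta(\log N/\sqrt N)$ for all $\nu_2>0$;*
3. *$\mathrm{err}_N=e^{-\Theta(\sqrt N)}$ for all $\nu_2\in(0,1/4)$;*
4. *$\mathrm{err}_N=\Theta(N^{-\theta})$ at $\nu_2=1$, where $\theta=\frac{\log(ab)}{2\log a}$, for any given rationals $0<b<a<1$.*

Inverting the rates of Theorem 1 gives the result on deadlines.

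**Corollary 3.** *In setting (B), let $N(\delta)$ be the least $N$ such that $\mathrm{Pb}(\gamma+\delta)$ has a solution that surely reaches $\mathsf{goal}$ within $N$ steps. As $\delta\to0$, $N(\delta)=O(\delta^{-2}\log^2(1/\delta))$. For all $\nu_2$ but at most one, either $N(\delta)=O(\log^2(1/\delta))$ or $N(\delta)=\Omega(\delta^{-2})$.*

**Remark.** The identity $\gamma=\overline\gamma$ argued in [5] needs an extra hypothesis, and we do not use it. Take a state with a fair $\pm1$ loop on $w_2$ and two exits of weights $(1,1)$ and $(0,0)$, with $\nu_1=1$ and $\nu_2=1/2$. Looping until the $w_2$-weight is $-1$ shows that $\overline\gamma=0$, whereas optional stopping gives $\gamma=1/2$.

**Remark.** The boundedness assumption in (B) is needed. Offer a choice between an exit of weights $(1,1)$ and a losing branch with a loop of weights $(0,-1)$, with $\nu_1=1$. Then $\gamma_N=\Theta(1/N)$ for every $\nu_2<1$.

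We now reduce both settings to the study of
$$e_N(B)=p(z_0,B)-p_N(z_0,B),\qquad B>0.$$

**Lemma 4.** *In setting (A) there is a budget process with $\overline{\mathrm{val}}_N=1-p_N(z_0,B)$. Either $B=\nu_2-h_0>0$ for a constant $h_0$, or $B=1$ and all costs are zero. In setting (B) there is a budget process such that, with $B=\nu_2-h_0>0$,*
$$1-p_N(z_0,B)\le\gamma_N,\qquad \gamma_{2N+n}\le1-p_N(z_0,B)+Ce^{-cN}.$$
*Under the hypothesis of Theorem 1(4), these processes are tame and have no free zero component.*

*Proof.* Scale $w_1$ and $\nu_1$ to integers and let $z_0=(s_{\rm init},-\nu_1)$.

For (A), delete the states from which $\mathsf{goal}$ cannot be reached almost surely and the edges that may lead to them. Then delete unreachable states. Let $h(s)<\infty$ be the infimum of $\mathbb E(\mathrm{TS}_2)$ from $s$, and let $h_0=h(s_{\rm init})$.

Suppose $h_0=-\infty$. Any strategy for the first $N$ steps can be completed to one with finite expectation. Mixing in a strategy of very negative expectation, with arbitrarily small probability, then meets any threshold. So we may take all costs to be zero.

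Otherwise, the inequality $h(s)\le\mathbb E_a[w_2+h(s')]$ shows that $h$ is finite everywhere. Put $r(a)=\mathbb E_a[w_2+h(s')]-h(s)\ge0$. Conditioning on the first $N$ steps gives
$$\mathbb E_{\sigma,s}(\mathrm{TS}_2)\ge h(s)+\mathbb E_{\sigma,s}K_N .$$
A nearly optimal strategy therefore reaches $\mathsf{goal}$ by free actions with positive probability, so we have a budget process. Following shortest free paths reaches $\mathsf{goal}$ with exponential tails and with expectation exactly $h(s)$. We implement quitting by switching to this strategy. The constraint becomes $\mathrm{cost}(\sigma)<B$. Mixing with immediate quitting shows that strictness does not affect the infimum.

For (B), do the same with sure reachability in place of almost-sure reachability. Now $h_0$ is finite by assumption, and the first inequality follows as above. For the second, follow an optimal $N$-strategy, then the free strategy until time $2N$, then an attractor strategy. The last phase is needed with probability $O(e^{-cN})$. Its cost is offset by quitting at the start with probability $O(e^{-cN})$.

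If all cycles have positive $w_1$-weight, every component is pumping. If all have positive $w_2$-weight, then $h_0$ is finite, and no component is free because $r$ and $w_2$ have the same mean on it. ∎

The next step is a variant of the spider construction of [4].

**Lemma 5.** *For every budget process there is one without free zero components, with values $p'_N$, such that $p_N\le p'_N\le p_{CN}+Ce^{-cN}$ at the initial configurations, for every budget.*

*Proof.* Take a free zero component with its function $\pi$, extended by $0$ elsewhere. Measure levels by $x-\pi(s)$, so that all outcomes of the component have weight zero. Merge its states, delete its actions, and keep all other actions.

The new process simulates the old one by sampling the deleted steps privately. The old process simulates the new one by walking in the component, for free, to the state that owns the next action. Except with probability $Ce^{-cN}$, $N$ such walks take at most $CN$ steps in total. Each merge removes an action, so finitely many merges suffice. ∎

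The errors are nonincreasing in $N$. The claims of Theorem 1 are therefore unaffected by a linear change of horizon and an additive term $Ce^{-cN}$. **From now on the process has no free zero component.** Lemmas 6–10 and the estimates (2)–(4) do not use this assumption.

## 4 Martingale estimates

The use of linear-programming potentials to control a counter follows [6, 12].

**Lemma 6.** *Let $\mathcal A$ be a set of actions. Suppose $g:\mathcal A\to\mathbb R$ has mean at most $0$ on every component within $\mathcal A$. Then some function $b$ on states satisfies $g(a)+\mathbb E_a b(s')\le b(s)$ for every $a\in\mathcal A$, where $s$ is the state of $a$. Equality holds on components of mean $0$.*

*Proof.* If no such $b$ exists, Farkas' lemma gives a nonnegative stationary flow on $\mathcal A$ with positive total $g$. Such a flow is a nonnegative combination of stationary distributions of components, a contradiction. For the last claim, average the inequalities over the component. ∎

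**Lemma 7.** *Let $\mathcal A$ contain no free pumping or free gambling component. Call an action* idle *if it belongs to a free zero component within $\mathcal A$. Let $n_t$ count the other actions among the first $t$. There are $\rho,\epsilon>0$ and a function $b$ such that idle actions preserve $x+b(s)$, and every strategy using only $\mathcal A$ satisfies*
$$\mathbb P(\exists t:\ X_t-X_0+\epsilon n_t-\rho K_t\ge y)\le Ce^{-cy}.$$

*Proof.* For large $\rho$, the function $\mathbb E_aw-\rho r(a)$ has negative mean on every component within $\mathcal A$ except the free zero ones. So for small $\epsilon$, Lemma 6 applies after adding $2\epsilon$ on non-idle actions.

On a free zero component, equality in Lemma 6 says that $\pi+b$ is harmonic, hence constant. Thus $Y_t=X_t+b(s_t)+\epsilon n_t-\rho K_t$ does not move on idle steps. On other steps it has bounded increments of mean at most $-\epsilon$. So $e^{cY_t}$ is a supermartingale for small $c$, and the maximal inequality applies. ∎

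We use two instances. With the true costs, and $t$ up to the first visit to $F$ or the end of the play,
$$\mathbb P(\exists t:\ X_t-X_0+\epsilon t-\rho K_t\ge y)\le Ce^{-cy}.\tag{1}$$
With all costs replaced by zero, and $t$ up to the first visit to $D$ or the end of the play,
$$\mathbb P(\exists t:\ X_t-X_0+\epsilon n_t\ge y)\le Ce^{-cy}.\tag{2}$$

The next lemma is a variant of a classical hitting-time bound [11, Chapter 17].

**Lemma 8.** *Let $Y^1,\dots,Y^j$ be nonnegative adapted processes and $T$ a stopping time. Suppose that whenever $t<T$:*

- *each conditional mean increment is at most $\xi_t\ge0$;*
- *with conditional probability at least $\delta$, within the next $d$ steps either $T$ occurs or some $Y^i$ has an increment of absolute value at least $\delta$.*

*Put $m=1+\sum_i\mathbb EY^i_0+\mathbb E\sum_{t<T}\xi_t$. Then $\mathbb P(T>N)\le Cm/\sqrt N$, where $C$ depends only on $j,d,\delta$.*

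*Proof.* Let $u=\sqrt N$. Let $f(y)=y-y^2/(4u)$ on $[0,2u]$, and $f(y)=u$ beyond. For $0\le y\le u$ and $y'\ge0$,
$$f(y')\le f(y)+f'(y)(y'-y)-\frac{\delta^2}{4u}\,\mathbf 1[\,|y'-y|\ge\delta\,].$$
Let $T'$ be the minimum of $T$ and the first time some $Y^i$ exceeds $u$. Since $0\le f'\le1$, summing shows that the expected number of increments of size at least $\delta$ up to $T'$ is at most $Cum$. Cutting time into blocks of length $d$ gives $\mathbb ET'\le Cum$, so $\mathbb P(T'>N)\le Cm/u$. Optional stopping gives $\mathbb P(T'<T)\le Cm/u$. ∎

**Lemma 9.** *Let $k\ge1$ and $y\ge0$.*

1. *From level at least $k$, a free $k$-strategy wins with probability at least $1-Ce^{-ck}$.*
2. *In a pumping component, the level gains $y$ within $C(y+k)$ steps except with probability $Ce^{-ck}$. The expected cost of gaining $y$ is at most $\mathrm{price}\cdot y+C$.*
3. *In a pumping or gambling component, the level gains $y$ within $N$ steps except with probability $C(1+y)/\sqrt N$.*

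*Proof.* For item 1, following shortest free paths reaches $\mathsf{goal}$ within $k/W$ steps except with probability $Ce^{-ck}$.

For item 2, apply Lemma 6 to the centred weight and to $r-\mathrm{price}\cdot w$. This gives martingales with bounded increments. Use Azuma's inequality for the first and optional stopping for the second.

Item 3 follows from item 2 in the pumping case. In the gambling case, Lemma 6 gives a martingale $X_t+b(s_t)$. It moves with probability at least $c$ in any $n$ steps, because the component is not zero. Apply Lemma 8 to $y+C-(X_t-X_0)-b(s_t)$. ∎

## 5 The price of a deficit

A free gambling component repays any deficit at no cost, but slowly. We show that a strategy of regret $o(1/\sqrt N)$ cannot profit from this. Up to a constant, it must pay the price of pumping the whole deficit back.

### 5.1 Deep configurations

Let $q(s)$ be the maximal probability of reaching $D$ from $s$. Lemma 9 gives $V=1$ on $D\times\mathbb Z$. Together with (2), this yields
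$$q(s)\le V(s,x)\le q(s)+Ce^{-cx^-}.\tag{3}$$

The *loss* of an action $a$ at $z$ is $V(z)-\mathbb E_aV\ge0$, and the loss of quitting is $V(z)$. The regret of a bounded strategy is the expected sum of its losses. In particular, it is at least the expected regret of the continuation from any stopping time.

An action is *conservative* if $\mathbb E_aq(s')=q(s)$. Fix a large $y_0$, and call a configuration *deep* if its depth is at least $y_0$. A *mistake* is a non-conservative action at a deep configuration, or quitting at a deep configuration with $q>0$. By (3), every mistake has loss at least $c$. Hence
$$\mathbb P_\sigma(\text{some mistake})\le C\,\mathrm{reg}(\sigma).\tag{4}$$
Also by (3), a deep configuration with $V=1$ has $q=1$.

A *plan* is a conservative simple rule that stops either where $q=0$, paying nothing, or on a pumping component, paying its price. Since $q$ is a martingale under it, a plan from $s$ reaches a pumping component with probability $q(s)$.

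Now also allow stopping anywhere with payment $H$. Let $\alpha(s)$ be the least expected payment of a conservative simple rule. By (S), $\alpha(s)\le\mathbb E_a\alpha(s')$ for conservative $a$. There are finitely many simple rules, so we can fix $H$ large enough that:

- if $s$ has a plan, then $\alpha(s)$ is the least expected payment of a plan;
- if $s$ has no plan, then $\alpha(s)>0$.

Consider the conservative actions with $\mathbb E_a\alpha(s')=\alpha(s)$. On a component made of them, $\alpha$ is constant. If the component is pumping, this constant is at most its price. So Lemma 6 gives a function $b_1$ such that these actions satisfy
$$\mathbb E_a[\alpha(s')w+b_1(s')]-b_1(s)\le r(a).\tag{5}$$

**Lemma 10.** *Let $\varphi_\Lambda(y)=\Lambda\sin(\min(y/\Lambda,\pi/2))$. There is $C_0$ such that, for all $\Lambda\ge C_0$, $y\ge0$ and $N$, every $N$-strategy $\sigma$ from $(s,-y)$ satisfies*
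$$\alpha(s)\,\varphi_\Lambda(y)\le e^{C_0N/\Lambda^2}\bigl(\mathrm{cost}(\sigma)+C_0\Lambda\,\mathrm{reg}(\sigma)+C_0\bigr).$$

*Proof.* Write $\varphi=\varphi_\Lambda$. We have $0\le\varphi'\le1$, $\varphi(2y)\le2\varphi(y)$ and $\varphi(y)\ge\frac2\pi\min(y,\Lambda)$. Moreover $\varphi'$ is Lipschitz, with $|\varphi''|\le\varphi/\Lambda^2$. Put
$$\Phi(s,-y)=\alpha(s)\varphi(y)-b_1(s)\varphi'(y).$$
For $y>W$, Taylor expansion gives
$$\mathbb E_a\Phi-\Phi=\varphi(y)\bigl(\mathbb E_a\alpha(s')-\alpha(s)\bigr)-\varphi'(y)\bigl(\mathbb E_a[\alpha(s')w+b_1(s')]-b_1(s)\bigr)+O\bigl(\varphi(y)/\Lambda^2\bigr).$$

Let $a$ be conservative, and let $y,\Lambda\ge y_*$ for a large constant $y_*\ge y_0$. The first two terms sum to at least $-r(a)$. If $a$ preserves $\alpha$ in the mean, this is (5). Otherwise the first term is at least $c\varphi(y)$ and dominates the second. If moreover $\alpha(s)>0$, then $\Phi\ge c\varphi(y)$, and so
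$$(1-C/\Lambda^2)\,\Phi(s,-y)\le r(a)+\mathbb E_a\Phi .$$

The lemma is trivial for $y<y_*$. Otherwise let $\tau$ be the first time that the depth is below $y_*$, or $\alpha=0$, or $\sigma$ chooses a mistake. Since $\alpha>0$ implies $q>0$, we have $\tau\le N$. Iterating the last inequality gives
$$\Phi(s,-y)\le(1-C/\Lambda^2)^{-N}\bigl(\mathrm{cost}(\sigma)+\mathbb E\,\Phi(Z_\tau)^+\bigr).$$
In the first two cases $\Phi(Z_\tau)\le C$. In the third, $\Phi(Z_\tau)\le C\Lambda$, and (4) bounds its probability. ∎

Define the *critical budget*
$$\beta(z)=\inf\Bigl\{B\ge0:\ \liminf_N\sqrt N\,\bigl(V(z)-p_N(z,B)\bigr)=0\Bigr\}\in[0,\infty].$$
Call $z$ *quick* if $\liminf_N\sqrt N\,(V(z)-p_N(z,\infty))=0$. Every $z$ with $\beta(z)<\infty$ is quick.

**Corollary 11.** *Every configuration satisfies*
$$\beta(s,x)\ge\alpha(s)\,x^--C_0.\tag{6}$$
*After enlarging $y_0$, the state of every deep quick configuration has a plan.*

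*Proof.* For $B>\beta(s,x)$, take $\Lambda=j\sqrt N$ in Lemma 10. Let $N\to\infty$ along a suitable subsequence, and then let $j\to\infty$. This gives (6).

Now apply (6) with all costs set to zero. Quick configurations then have critical budget $0$, while states without a plan still have $\alpha>0$. So quick configurations at such states have bounded depth. ∎

### 5.2 Quick configurations of value one

Let $\mathcal W$ be the set of quick configurations with $V=1$. It is upward closed in the level.

**Lemma 12.** *From every $(s,x)\in\mathcal W$ and for every $k\ge1$, some $C(k+x^-)$-strategy loses with probability at most $Ce^{-ck}$.*

*Proof.* Let $A$ be the set of states from which a pumping component can be reached almost surely. For $s\in A$ the claim follows from Lemma 9. Let $\mathcal W_0\subseteq\mathcal W$ consist of $A\times\mathbb Z$ and the winning configurations at $\mathsf{goal}$. By Corollary 11, $\mathcal W\setminus\mathcal W_0$ contains no deep configuration.

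Call an action *safe* at $z$ if all its successors lie in $\mathcal W$. We claim that from every $z\in\mathcal W$ some path of safe actions reaches $\mathcal W_0$.

Suppose not. Given an $N$-strategy from $z$, let $\tau$ be the first time it quits or chooses an unsafe action. Up to $\tau$ the play stays in $\mathcal W\setminus\mathcal W_0$. There is no pumping component outside $A$, so Lemma 6 gives a supermartingale $X_t+b(s_t)$, bounded below up to $\tau$. Hence $X_\tau\le M$ with probability at least $1/2$, where $M$ depends only on $z$.

So with probability at least $c$, the strategy quits or enters a fixed finite set of configurations outside $\mathcal W$. From each of these, $N$-strategies lose with probability at least $c/\sqrt N$. This contradicts $z\in\mathcal W$ and proves the claim.

For each state outside $A$ that occurs in $\mathcal W$, fix such a path from its lowest configuration in $\mathcal W$. Translated upwards, the path is still safe and still ends in $\mathcal W_0$. Try to follow these paths, restarting whenever chance deviates. This reaches $\mathcal W_0$ in a time with uniformly exponential tails, at depth at most $\max(x^-,y_0+W)$. Then use the case $s\in A$. ∎

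## 6 Convergence of the cartography

Fix $B>0$, and write $p(B)$ for $p(z_0,B)$. The budget is binding exactly when $p(B)<V(z_0)$.

### 6.1 When the budget is binding

By concavity there is $\lambda>0$ with
$$p(B')\le p(B)+\lambda(B'-B)\qquad\text{for all }B'\ge0.\tag{7}$$
Let $U\subseteq F\times\mathbb Z$ be upward closed. The *$U$-game* stops at the first visit to $F$. It is won by stopping in $U$, or by winning at $\mathsf{goal}$. Denote its values by $p^U_N$ and $p^U$. By Lemma 9, $p^U\le p$, with equality for $U=F\times\mathbb Z$.

**Lemma 13.** *If $p^U(B)=p(B)$, then $p^U_N(B)\ge p(B)-Ce^{-cN}$.*

*Proof.* For $\mu\ge\lambda/2$, let $G_N^\mu(z)$ be the maximum of $\mathrm{win}-\mu\,\mathrm{cost}$ over $N$-strategies in the $U$-game. Let $G^\mu=\lim_NG^\mu_N$, which takes values in $[0,1]$. We first show that, uniformly in $\mu$,
$$G^\mu(z_0)-G^\mu_N(z_0)\le\eta_N:=Ce^{-cN}.$$

Consider the optimal $N$-strategies given by backward induction, and a strategy that is greedy in the Bellman equation for $G^\mu$. After every history, each of them has expected remaining cost at most $1/\mu\le2/\lambda$. For the greedy strategy this holds because $G^\mu(Z_t)-\mu K_t$ is a martingale. Iterating Markov's inequality, their total costs have uniformly exponential tails. So (1) gives, for these strategies,
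$$\mathbb P(\exists t:\ X_t-X_0+\epsilon t\ge y)\le Ce^{-cy}.\tag{8}$$

Let $g^\mu(s)$ be the value obtained when only states $d$ with $\{d\}\times\mathbb Z\subseteq U$ count as winning. All other winning configurations have level at least $-C$. By (8) and (S) respectively,
$$G^\mu(s,x)\le g^\mu(s)+Ce^{-cx^-},\qquad G^\mu_N(s,x)\ge g^\mu(s)-Ce^{-cN}.$$
Playing greedily for $N$ steps shows that
$$G^\mu(z_0)-G^\mu_{2N}(z_0)\le\mathbb E\bigl[G^\mu(Z_N)-G^\mu_N(Z_N);\ \text{the game is still running}\bigr].$$
By (8), the probability that it is still running with $X_N>-\epsilon N/2$ is exponentially small. This proves the uniform bound.

By linear-programming duality, the maximum of $\mathrm{win}+\frac\lambda2(B-\mathrm{cost})$ over $N$-strategies of cost at most $B$ equals
$$\min_{\mu\ge\lambda/2}\bigl(G_N^\mu(z_0)+\mu B\bigr)\ \ge\ p^U(B)-\eta_N=p(B)-\eta_N.$$
By (7), a maximizer has $\mathrm{win}\le p(B)-\lambda(B-\mathrm{cost})$. Hence $\frac\lambda2(B-\mathrm{cost})\le\eta_N$, and so $\mathrm{win}\ge p(B)-2\eta_N$. ∎

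**Proposition 14.** *If $B$ is binding, then $e_N(B)=O(\log N/\sqrt N)$. Moreover, either $e_N(B)=O(e^{-cN})$ or $e_N(B)=\Omega(1/\sqrt N)$. In a tame process the first alternative holds.*

*Proof.* Let $L$ be a large multiple of $\log N$. Play an optimal $L$-strategy for $U=F\times\mathbb Z$. On reaching $F$, climb for free to level $L$, for at most $N$ steps, and then head for $\mathsf{goal}$. Lemmas 13 and 9 give the first claim.

Now restrict the process to its free actions, and let $U$ be the part of its set $\mathcal W$ that lies in $F\times\mathbb Z$. In a tame process, $U=F\times\mathbb Z$. If $p^U(B)=p(B)$, then Lemma 13, followed by Lemma 12 in the restricted process with $k=N$, gives exponential convergence.

Otherwise write $p(B)-p^U(B)=3\delta>0$. For large $N$, an optimal $N$-strategy first enters $F$ outside $U$ with probability at least $2\delta$. By (1) and Markov's inequality for the cost, it does so at level at most $M$ with probability at least $\delta$, for a constant $M$.

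Each such configuration lies below one of finitely many configurations of $(F\times\mathbb Z)\setminus U$. So from it, free $N$-strategies lose with probability at least $c/\sqrt N$. An arbitrary $N$-strategy then has $\mathbb P(\text{lose})+\lambda\,\mathrm{cost}\ge c/\sqrt N$, as one sees by quitting instead of playing the first non-free action.

Replace these continuations by free bounded strategies that win with probability arbitrarily close to $1$. This raises $\mathrm{win}-\lambda\,\mathrm{cost}$ by at least $c\delta/\sqrt N$. That quantity was at least $p_N(z_0,B)-\lambda B$, and by (7) it remains at most $p(B)-\lambda B$. Hence $e_N(B)\ge c\delta/\sqrt N$. ∎

### 6.2 When the budget is not binding

Now $p(B)=V(z_0)$. If $B<\beta(z_0)$, then $e_N(B)=\Omega(1/\sqrt N)$ by the definition of $\beta$. The main task is to show that any budget above $\beta(z_0)$ gives error $O(e^{-c\sqrt N})$. We extract a limit strategy, interrupt it at suitable times, and show that finishing quickly costs little more than $\beta$.

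#### 6.2.1 A limit strategy

**Lemma 15.** *On the configurations with $\beta<\infty$ there is a pure strategy $\sigma^*$, depending only on the configuration, that quits exactly when $V=0$. Otherwise it plays an action $a$ of loss zero with $r(a)+\mathbb E_a\beta\le\beta(z)$.*

*Proof.* Let $V(z)>0$. Choose $N_i$-strategies from $z$ with $N_i\to\infty$, regret $o(1/\sqrt{N_i})$ and cost at most $\beta(z)+o(1)$. Pass to a subsequence along which the law of the first decision converges, and the costs of the continuations converge in $[0,\infty]$.

A decision with positive limit probability has loss zero, so it is an action. Its continuations have regret $o(1/\sqrt{N_i})$, so their limit costs are at least the values of $\beta$ at the successors. Hence some average of $r(a)+\mathbb E_a\beta$ over actions of loss zero is at most $\beta(z)$. Choose the best such action. ∎

Under $\sigma^*$, $V(Z_t)$ is a martingale and $\beta(Z_t)+K_t$ is a nonnegative supermartingale. In particular,
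$$\mathbb P\bigl(\sup_t(\beta(Z_t)+K_t)\ge y\bigr)\le\beta(z_0)/y.\tag{9}$$

We also need an observation on the recurrent classes of the Markov chain that $\sigma^*$ induces on running plays.

> **(R)** On a recurrent class, $\beta$ is constant and all actions are free. No function of the form $x+b(s)$ is constant on it.

Indeed, a nonnegative superharmonic function is constant on a recurrent class, and Lemma 15 then forces $r=0$. If $x+b(s)$ were constant, each state would occur with a single level. The class would then be a free zero component.

#### 6.2.2 Finishing a play

Let $Q=\{s\in F:\alpha(s)=0\}$. It contains the states of all free pumping components.

Let $\kappa(s)$ be the least expected total cost of a conservative simple rule, where stopping outside $Q\cup\{q=0\}$ costs an extra $H'$. If $\alpha(s)=0$, a plan with zero payment avoids this charge. Fix $H'$ so large that optimal rules from such states avoid it too. We may assume they stop at their first visit to $Q\cup\{q=0\}$. They reach $Q$ with probability $q(s)$.

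**Lemma 16.** *If $\alpha(s)=0$, then $\beta(s,-y)\ge\kappa(s)-Ce^{-cy}$ for all $y\ge0$.*

*Proof.* We may assume that $y$ is large. Take an $N$-strategy $\sigma$ from $(s,-y)$. Let $\tau$ be the first time that one of the following holds, with priority in the order listed:

- (i) the depth is below $y/2$;
- (ii) the state is in $Q\cup\{q=0\}$;
- (iii) $\alpha>0$;
- (iv) $\sigma$ chooses a mistake.

Then $\tau\le N$. Before $\tau$, only conservative actions at states outside $F$ are played.

For these actions put $\tilde r(a)=r(a)+\mathbb E_a\kappa(s')-\kappa(s)$, which is nonnegative by (S). Let $\Delta$ be the expected sum of $\tilde r$ before $\tau$. Then
$$\kappa(s)+\Delta=\mathbb E[K_\tau+\kappa(s_\tau)]\le\mathbb EK_\tau+H'\bigl(\mathbb P(\mathrm i)+\mathbb P(\mathrm{iii})+\mathbb P(\mathrm{iv})\bigr).$$

The functions $r$ and $\tilde r$ have the same mean on each component, so they have the same free components. Lemma 7 for $\tilde r$ and Markov's inequality give $\mathbb P(\mathrm i)\le Ce^{-cy}+C\Delta/y$.

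In case (iii), apply Lemma 10 with $\Lambda=\sqrt N$. For large $y$ and $N$, the continuation has $\mathrm{cost}+C_0\sqrt N\,\mathrm{reg}\ge H'$. Therefore
$$\mathbb EK_\tau+H'\,\mathbb P(\mathrm{iii})\le\mathrm{cost}(\sigma)+C_0\sqrt N\,\mathrm{reg}(\sigma).$$
Case (iv) is bounded by (4). Altogether,
$$\kappa(s)+\Delta\le\mathrm{cost}(\sigma)+C\sqrt N\,\mathrm{reg}(\sigma)+Ce^{-cy}+C\Delta/y.$$
For $y\ge C$ the terms in $\Delta$ can be dropped. The claim follows from the definition of $\beta$. ∎

Put $\ell=N$ if the process is tame, and $\ell=\sqrt N$ otherwise.

**Lemma 17.** *Let $k\ge1$. In each of the following cases, some $C(N+k+x^-)$-strategy from $(s,x)$ wins with probability at least $q(s)-Ce^{-ck}$ at the stated cost.*

1. *If $s$ has a plan: cost at most $\alpha(s)x^-+Ck$.*
2. *If $\alpha(s)=0$: cost at most $\kappa(s)+C\min(1,(k+x^-)/\ell)$.*

*Proof.* For item 1, follow an optimal plan. If it ends on a pumping component, climb to level $k$ and head for $\mathsf{goal}$. Otherwise quit. The plan has bounded expected cost and changes the level by $O(1)$ in expectation, so Lemma 9 gives the bounds.

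For item 2, follow the rule defining $\kappa(s)$, and quit if it stops where $q=0$. Suppose it stops at $d\in Q$. If $d$ lies on a free pumping component, climb to level $k$ for free. This is always the case in a tame process.

Otherwise $d$ lies on a free gambling component. Try to reach level $k$ in it for at most $N$ steps. By Lemma 9, this fails with overall probability at most $C(k+x^-)/\sqrt N$. On failure, walk back to $d$ and follow a plan with zero payment, at bounded expected cost. Since $q(d)=1$, that plan ends on a free pumping component, where we climb to level $k$.

In both cases, quitting after $C(N+k+x^-)$ steps loses at most $Ce^{-ck}$. ∎

#### 6.2.3 Interrupting the limit strategy

Assume $\beta(z_0)<\infty$ and play $\sigma^*$. Let $T_1$ be the time of the first visit to $D$. From then on $V(Z_t)=1$, so $Z_t\in\mathcal W$ and $\sigma^*$ does not quit.

Fix a large $y_1\ge y_0$. Let $T_2$ be the first time $t\ge T_1$ at which $s_t\in Q\cup\{\mathsf{goal}\}$, or at which $\alpha(s_t)=0$ and $X_t\le-y_1$.

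**Lemma 18.**

1. *The probability that the play is running at time $L$, with $T_1>L$ and $X_L>-cL$, is at most $Ce^{-cL}$.*
2. *Except with probability $O(1/N)$, we have $X_t\le-cN$ and $\alpha(s_t)=0$ at every time $t\ge N$ at which the play is running and has not visited $F$.*
3. *$\mathbb P(T_1<\infty,\ T_2>T_1+N)\le C_1/\ell$, where $C_1$ may depend on $y_1$.*

*Proof.* *Item 1.* Consider the idle actions in (2). Consecutive idle steps preserve $x+b(s)$, so they stay among at most $n$ configurations. By (R), they cannot trap the play there. So in any $n$ steps before $T_1$, with probability at least $c$, the strategy quits or plays a non-idle action. Hence the probability of running until $L<T_1$ with $n_L<cL$ is exponentially small. Now apply (2).

*Item 2.* By (1), except with exponentially small probability, $X_t\le X_0-\epsilon N/2+\rho K_t$ at all these times. By (9), for any fixed $c'>0$, we have $\beta(Z_t)+K_t\le c'N$ for all $t$, except with probability $O(1/N)$. For small $c'$ this gives $X_t\le-\epsilon N/4$, and then $\alpha(s_t)=0$ by (6).

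*Item 3.* In a tame process $Q=F$, and the claim follows from item 2. In general we use Lemma 8, with constants that may depend on $y_1$.

Call a configuration *open* if it has $V=1$ and $\beta<\infty$ and does not meet the condition defining $T_2$. No free component outside $Q$ is pumping. So Lemma 6 gives $b_2$ and $\rho\ge1$ with
$$\mathbb E_a[w+b_2(s')]-b_2(s)\le\rho\,r(a)\qquad\text{at all states }s\notin Q.$$

We first check that open configurations are transient for the chain stopped at $T_2$. On a recurrent class of them, $\beta$ would be constant by (R), so the levels would be bounded below by (6). All actions would be free, so $x+b_2(s)$ would be superharmonic and bounded below, hence constant. This contradicts (R).

In particular, the finite set $J$ of open configurations with $|x+y_1|\le W$ is visited a bounded number of times in expectation before $T_2$. Define
$$\Psi(s,x)=\begin{cases}x+b_2(s)&\text{if }x>-y_1,\\ \alpha(s)\,x+b_1(s)&\text{if }x\le-y_1.\end{cases}$$

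At an open configuration outside $J$, the action of $\sigma^*$ satisfies $\mathbb E_a\Psi-\Psi\le\rho\,r(a)$. Above $-y_1$ this is the choice of $b_2$. Below $-y_1$ the action is conservative, since its loss is zero. If it preserves $\alpha$ in the mean, use (5). Otherwise $\mathbb E_a\Psi-\Psi$ is at most a fixed negative multiple of $y_1$ plus a fixed constant, and this is negative for large $y_1$.

Consider the processes
$$Y^1_t=\beta(Z_t),\qquad Y^2_t=\beta(Z_t)+K_t,\qquad Y^3_t=\Psi(Z_t)+\rho\,\beta(Z_t)+C.$$
By (6), they are nonnegative for large $C$. Between $T_1$ and $T_2$ they satisfy the first hypothesis of Lemma 8, with $\xi_t=C\,\mathbf 1[Z_t\in J]$.

For the second hypothesis, note that only finitely many possible increments of $\Psi$ lie in $[-1,1]$. So a step that changes $\Psi$, or is not free, moves some $Y^i$ by at least $c$. At most $2n$ open configurations share a value of $\Psi$, and by transience they contain no closed set. Hence within $2n$ steps, with probability at least $c$, such a step occurs or $T_2$ is reached.

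Apply Lemma 8 from time $T_1$. The initial values have finite expectation on $\{T_1<\infty\}$, by (2) and the supermartingale property of $\beta(Z_t)+K_t$. ∎

**Proposition 19.** *If $B>\beta(z_0)$, then $V(z_0)-p_N(z_0,B)=O(e^{-c\ell})$.*

*Proof.* Let $L=\lceil\eta\ell\rceil$ and $k=\lceil\eta'\ell\rceil$, where $0<\eta'\le\eta\le1$ will be chosen below. Follow $\sigma^*$, and interrupt it as follows.

- **(a)** If the play is running at time $L$ and $T_1>L$, interrupt at $L$. Quit if the unlikely event of Lemma 18(1) has occurred. Otherwise the depth lies between $cL$ and $CL$. Use Lemma 17(2) if $\alpha=0$, and Lemma 17(1) if $\alpha>0$.
- **(b)** If $T_1\le L$ and $T_2\le T_1+N$, interrupt at $T_2$. Use Lemma 17(2), unless the play has ended.
- **(c)** If $T_1\le L$ and $T_2>T_1+N$, interrupt at $T_1+N$. Use Lemma 17(1) if the configuration is deep, and Lemma 12 otherwise.

The plans needed for Lemma 17(1) exist by Corollary 11. The resulting strategy plays at most $CN$ actions.

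By (3), each continuation wins with probability at least $V-Ce^{-ck}$, apart from the unlikely event in (a). Since $V(Z_t)$ is a martingale under $\sigma^*$, the total regret is at most $Ce^{-ck}$.

It remains to bound the cost. By optional stopping, it is at most $\beta(z_0)$ plus the expected excess of the continuation's cost over $\beta$ at the interruption.

For Lemma 17(1) the excess is at most $Ck$, by (6). The same holds for Lemma 12, which is used at bounded depth. These continuations occur with probability at most $C/L$ in (a), by (6) and (9). They occur with probability at most $C_1/\ell$ in (c), by Lemma 18(3).

For Lemma 17(2) we use Lemma 16, or the fact that $\kappa=0$ on $Q$. In (a), the excess is at most $Ce^{-cL}+CL/\ell$. In (b), the expected excess is at most
$$Ce^{-cy_1}+Ck/\ell+C\,\mathbb E\bigl[\min(1,X_{T_2}^-/\ell);\,T_2<\infty\bigr].$$
The last term tends to $0$ by dominated convergence, because $\sigma^*$ and $T_2$ do not depend on $N$.

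The total cost is therefore at most
$$\beta(z_0)+Ce^{-cy_1}+C\eta+C\eta'/\eta+CC_1\eta'+o(1),$$
where, among the constants, only $C_1$ depends on $y_1$. Choose $y_1$ large, then $\eta$ small, then $\eta'$ small. The cost is then at most $B$ for large $N$. ∎

#### 6.2.4 The general upper bound

**Lemma 20.** *In a tame process, $e_N(B)=O(1/N)$ for every $B>0$.*

*Proof.* Take any bounded strategy $\sigma$ of cost at most $B$. Follow it until it ends, visits $F$, or has played $N$ actions. In the last case use (S) to replace the rest by a mixture of simple rules, with the same probability of reaching $F$ and no larger cost. On reaching $F$, pump for free to level $N$ and head for $\mathsf{goal}$. Quit after $CN$ steps.

Up to exponentially small terms, we lose only the probability that $\sigma$ wins after time $N$ without visiting $F$. By (1) and Markov's inequality for the cost, this is $O(1/N)$, uniformly in $\sigma$. ∎

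**Proposition 21.** *If $B$ is not binding, then $e_N(B)=O(\log N/\sqrt N)$.*

*Proof.* Add a free loop of weight $+1$ at every state of $F$. The only new components are these loops, and $D$, $F$ and $V$ are unchanged. The new process is tame. In this proof, $\alpha,\beta,\kappa,Q$ and $\sigma^*$ refer to it. Thus $Q=F$, and Lemma 20 gives $\beta(z_0)\le B$.

Let $L$ be a large multiple of $\log N$. Follow $\sigma^*$ until the first time $\tau$ at which one of the following happens.

- The play ends.
- It visits $F$.
- It is at depth at least $L$ in a state with $\alpha=0$. Then follow the rule defining $\kappa$, and quit unless that rule reaches $F$.
- It has lasted $N$ steps and none of the above applies. Then quit. This has probability $O(1/N)$, by Lemma 18(2).

On reaching $F$, climb for free to level $L$ in an original component, for at most $N$ steps, and head for $\mathsf{goal}$. The added loops are never used.

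By Lemma 16, the cost is at most $B+Ce^{-cL}\le B+1/N$. By (3), the probability of winning directly or reaching $F$ is at least $V(z_0)-O(1/N)$.

Suppose $X_\tau\le-y$ with $y\ge2L$. Then $Z_{\tau-1}$ had depth at least $y-W\ge L$, so its state had $\alpha>0$. By (6) and (9), this has probability at most $C/y$. Hence
$$\mathbb E\min(X_\tau^-,\sqrt N)=O(\log N).$$
The rule defining $\kappa$ adds $O(1)$ to the expected depth. By Lemma 9, the climb therefore fails with probability $O(\log N/\sqrt N)$.

Quitting after $CN$ steps loses an exponentially small amount. Quitting at the start with probability $O(1/N)$ restores the budget. ∎

### 6.3 Summary

*Proof of Theorem 1.* By Lemmas 4 and 5, it suffices to consider $e_N(B)$. Item 1 follows from Propositions 14 and 21, and item 3 is part of Proposition 14.

A non-binding budget has error $\Omega(1/\sqrt N)$ if $B<\beta(z_0)$. It has error $O(e^{-c\sqrt N})$ if $B>\beta(z_0)$, by Proposition 19. The only possible exception is $B=\beta(z_0)$. When all costs are zero, $\beta(z_0)\in\{0,\infty\}$, so $B=1$ is not exceptional. This proves item 2.

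In a tame process, Lemma 20 gives error $O(1/N)$, so every non-binding budget satisfies $B\ge\beta(z_0)$. Item 4 follows from Proposition 14 and from Proposition 19 with $\ell=N$. ∎

## 7 Tightness of the bounds

We prove Theorem 2 with budget processes started at level $-1$. Every state has a free action *exit* leading to $\mathsf{goal}$. Costs and weights are zero unless stated.

To obtain a 2w-MDP, insert a fresh state in each outcome, put $w_1=w$ and $w_2=r$ on its first half, and take $\nu_1=1$ and $\nu_2=B$. Because of the exits, both errors equal $e_N(B)$ up to a linear change of horizon.

### 7.1 The slow regime

Let $g$ have an action *bet*, a loop of weight $\pm1$ with equal probabilities. From $(g,-y)$ with $y\ge1$, the error is $\Theta(\min(1,y/\sqrt N))$, by the classical estimate for the simple random walk. This proves item 1.

Add an initial state $f$ with two actions. The action *wait* is a loop of weight $+1$ with probability $1/3$, and $-1$ otherwise. The action *try* leads to $g$ or to $\mathsf{goal}$ with equal probabilities. Then $V(f,-y)=(1+2^{-y})/2$. At depth $y\ge1$, trying has loss $2^{-y-1}$, and exiting or quitting has loss at least $1/2$.

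Waiting returns to level $0$ with probability at most $1/2$. So with probability at least $1/2$, an $N$-strategy stops waiting at some depth $y\ge1$. Hence
$$e_N(B)\ge c\min_{y\ge1}\bigl(2^{-y}+\min(1,y/\sqrt N)\bigr)\ge c\log N/\sqrt N.$$
With Theorem 1(1), this proves item 2.

### 7.2 The stretched-exponential regime

In the last process, give $g$ an action *buy* of cost $1$, leading to a state $u$ with a free loop of weight $+1$. The value $V$ is unchanged. Let $0<B<1/4$.

For the upper bound, wait until level $0$ or depth $\lceil\eta\sqrt N\rceil$. In the first case exit, and in the second try. In $g$, bet for at most $N$ steps, and buy and climb if level $0$ has not been reached. The cost is $O(\eta)$, which is at most $B$ for small $\eta$. The regret after $CN$ steps is $O(e^{-c\sqrt N})$.

For the lower bound, let $k=\lceil A\sqrt N\rceil$, and suppose an $N$-strategy has regret at most $4^{-k}$. By the losses computed above, it stops waiting at a depth in $[1,k]$ with probability $o(1)$. It also exits or quits from $f$ at a negative level with probability $o(1)$. So it reaches $g$ at depth greater than $k$ with probability at least $1/4-o(1)$.

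From there it must win with probability $1-o(1)$. By Kolmogorov's inequality, betting alone succeeds with probability at most $A^{-2}$. The cost is thus at least $(1-A^{-2})/4-o(1)$, which exceeds $B$ for large $A$. So $e_N(B)>4^{-k}$ for large $N$. This proves item 3.

### 7.3 The special case of the exceptional threshold

Take $B=1$, and note that $ab=a^{2\theta}$ with $\theta>1$. The initial action selects one of two branches with equal probabilities. The first branch overspends slightly because of the deadline, and the second must make up for it.

*First branch.* It consists of $g$ and $u$ as above, except that the loop on $u$ now costs $1$. Betting until level $0$ for at most $N/3$ steps, then buying and climbing if necessary, wins surely. The expected depth at the end of betting is $1$, so the cost is $1+O(1/\sqrt N)$.

Conversely, take an $N$-strategy that loses this branch with probability $O(N^{-\theta})$. Let $Y$ be the depth when it first reaches level $0$ or stops betting. Then $\mathbb EY=1$ and $\mathbb P(Y>0)\ge c/\sqrt N$. A win with $Y>0$ costs at least $1+Y$. So the cost is at least
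$$1+\mathbb P(Y>0)-\mathbb E[1+Y;\ \text{lose}].$$
We have $Y\le N+1$, and $Y\le\sqrt N\log N$ except with superpolynomially small probability. Since $\theta>1$, the last term is $o(1/\sqrt N)$. The cost is therefore at least $1+c/\sqrt N$.

*Second branch.* State $v$ has an action that loops with weight $-1$ with probability $a$, and otherwise moves to $v'$. In $v'$, an action of cost $1$ leads to $v''$. State $v''$ has an action that loops with weight $+1$ with probability $b$, and otherwise moves to $\mathsf{goal}$.

The depth on arrival at $v'$ exceeds $j$ with probability $a^j$, and $V(v',-j)=b^j$. Paying exactly at depths up to $j$ costs $1-a^j$, has regret $O((ab)^j)$, and needs $O(j)$ steps.

Conversely, a strategy of cost at most $1-x$ declines to pay with probability at least $x$. For a lower bound we may ignore the horizon and assume that it declines only at $v'$. Take the least $j$ with $a^j\le x/2$. The strategy declines at depth at most $j$ with probability at least $x/2$. So its regret is at least $b^jx/2\ge cx^{2\theta}$.

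*Both branches.* The two costs must sum to at most $2$. Saving $\Theta(1/\sqrt N)$ in the second branch pays for the first, and gives total regret $O(N^{-\theta})$. In particular, $p(1)=V(z_0)$. Any $N$-strategy within the budget and of regret at most $N^{-\theta}$ must save $c/\sqrt N$ in the second branch, and so has regret at least $cN^{-\theta}$. This proves item 4. ∎

**Remark.** Taking $a=2^{-i}$ and $b=2^{-j}$ gives every rational $\theta>1$. Taking $a=1/2$ and $b=1/3$ gives $\theta=\log6/\log4$, which is transcendental by the Gelfond–Schneider theorem.

**Remark.** The exponential bound of Theorem 1(4) cannot be improved in setting (A). Take a single edge that loops with probability $1/2$ and weights $(1,1)$, and otherwise reaches $\mathsf{goal}$ with weights $(0,0)$. For $\nu_1=0$ and $\nu_2>1$, we get $\overline{\mathrm{val}}_N=2^{-N}$. So the upper sequence need not be stationary, even under both cycle hypotheses.

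## 8 Conclusion

We have shown that, apart from at most one value of the expectation threshold, the upper sequence of a doubly-weighted MDP converges either at rate $1/\sqrt N$ up to a logarithm, or at least as fast as $e^{-c\sqrt N}$. The exception is necessary, and power laws with a dense set of exponents occur there. When the expected second weight of surely reaching strategies is bounded below, the same gap governs the deadlines of nearly optimal solutions.

We have not determined which orders occur strictly between $1/\sqrt N$ and $\log N/\sqrt N$, or strictly between $e^{-cN}$ and $e^{-c\sqrt N}$. We also leave open whether exponents in $(1/2,1)$ occur at the exceptional threshold.
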